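# Elicitability of Planar Properties Is Not a Borel Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Under continuity and non-degeneracy assumptions, a real-valued property is elicitable exactly when its level sets are convex. We show that no criterion of this kind exists for properties with two coordinates. Consider smooth one-parameter families of identifiable planar properties on the strictly positive distributions over four outcomes. The sets of parameters at which such families are elicitable are exactly the analytic subsets of the line. Hence elicitability is not a Borel condition, and no Borel family of forbidden configurations characterizes it. On finitely many outcomes this requires scoring functions that are unbounded below. For the finitely supported distributions on $\mathbb N$ it holds with non-negative losses. The same construction gives a smooth elicitable property whose strictly consistent scoring functions are all discontinuous.

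**Keywords:** Elicitation, vector-valued property, scoring function, identification function, analytic set.

## 1. Introduction

A property summarizes a distribution by one or several numbers. It is elicitable if it uniquely minimizes an expected score, and identifiable if it is the unique zero of an expected estimating function. The mean and the pair (mean, variance) are both. The variance alone is neither, for a visible reason: two distributions with equal variance can have a mixture with larger variance. Does a failure of elicitability always have such a witness?

For real-valued properties it essentially does. Building on Osband (1985), Lambert et al. (2008), and Lambert (2012), Steinwart et al. (2014, Corollary 9) treated continuous, strictly locally non-constant properties of bounded densities. They proved that convex level sets, identifiability, and elicitability are equivalent. They also showed that the scoring function can be chosen non-negative and locally Lipschitz. Finally, they described all locally Lipschitz, order sensitive scoring functions by
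$$S(t,y)=\int_{t_0}^t V^*(r,y)\,d\nu(r)+\kappa(y), \tag{1}$$
where $V^*$ is a fixed identification function and $\nu$ is any strictly positive measure with a locally bounded density.

Fissler and Ziegel (2016) and Frongillo et al. (2016) asked for a corresponding theory in higher dimensions. Several natural criteria are known to fail there. Frongillo and Kash (2015) showed that convex level sets do not suffice. Fissler and Hoga (2024) and Navas (2026) found natural identifiable vectors that have no sufficiently regular scoring function. Jia (2026) proved an unbounded gap between the dimensions needed for identification and for elicitation by identifiable reports. These results leave open whether some longer list of necessary conditions is sufficient. There is also an exact characterization by Frongillo and Kash (2014), but it asks for the existence of a convex function, which is the scoring function in another form.

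We prove that this existential quantifier cannot be replaced by a Borel condition, nor by the absence of a witness that can be checked by a Borel condition. This holds for two coordinates and strictly positive distributions on four outcomes, even for infinitely differentiable properties arbitrarily close to a linear one. Among the regular properties defined below, both numbers are minimal. We also show that non-negativity, local Lipschitz continuity, and the free choice of $\nu$ in (1) all fail in the plane. Descriptive set theory has been used to rule out characterizations in other fields; see Kechris (1995) and Foreman et al. (2011).

In §2 we describe the result and the idea of its proof. In §3 we state the realization theorem on which everything rests. In §4 we derive the main theorem and discuss its scope, and §5 contains examples. The proofs for §3 and §4 are in Appendices A–E.

## 2. An Informal Account of the Result and its Proof

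Let $Y$ have $n$ elements, and let $\mathcal P$ be the set of distributions giving positive mass to each of them. This is the class $\mathcal P(\Delta^{>0})$ of Steinwart et al. (2014) for the counting measure. A *property* is a map $T:\mathcal P\to\mathbb R^k$. A *scoring function* is any map $S:\operatorname{im}T\times Y\to\mathbb R$. We write $S(t,P):=\mathbb E_{\mathsf Y\sim P}S(t,\mathsf Y)$, and likewise for other functions of the outcome.

We call $S$ *strictly consistent* if $S(T(P),P)<S(t,P)$ whenever $t\ne T(P)$, and $T$ *elicitable* if such an $S$ exists. No regularity is demanded of $S$. In contrast, our properties will be very regular. Throughout, smooth means $C^\infty$.

**Definition 1** *Let $V:\mathbb R^k\times Y\to\mathbb R^k$ be smooth in its first argument, with*
$$\langle V(t,y)-V(t',y),\,t-t'\rangle\ge\tfrac12|t-t'|^2 \tag{2}$$
*for all $t,t',y$. Let $T(P)$ be the unique zero of $V(\cdot,P)$. We call $T$ regular if its derivative has rank $k$ everywhere on $\mathcal P$. A regular family consists of regular properties $(T_\theta)_{\theta\in\mathbb R}$ for which $V_\theta(t,y)$ is jointly smooth in $(\theta,t)$.*

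By the implicit function theorem, $T_\theta(P)$ is jointly smooth. Its level sets are convex. Condition (2) is a strong form of orientation, and the rank condition is a strong form of local non-constancy.

Recall that a subset of $\mathbb R$ is *analytic* if it is the projection of a Borel subset of $\mathbb R\times W$ for some Polish space $W$. There are analytic sets that are not Borel, and the complement of such a set is not analytic (Kechris, 1995, Section 14). The central case of our main result is the following.

**Theorem 2** *Let $n=4$ and $k=2$. A set $E\subset\mathbb R$ equals $\{\theta: T_\theta\text{ is elicitable}\}$ for some regular family if and only if $E$ is analytic.*

The proof makes a scoring function solve a prescribed infinite system of linear equations. We start from a planar property whose scoring functions are sums of two expressions of the form (1), one for each coordinate. Such a score places one weight $\nu$ on the vertical lines of the report plane and a second weight on the horizontal lines.

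We then perturb the property in two ways. First, inside a thin horizontal band, we bend the vertical line at $z$ by $\varphi(z)b(t_2)$. This changes the horizontal weight, from one side of the bend to the other, by $-b''(t_2)\int\varphi\,d\nu$. Second, we join horizontal lines of the band into closed tracks. The weight must return to its starting value after one lap, which forces $\int\varphi\,d\nu=0$.

Each band thus imposes one equation on the same $\nu$. Infinitely many bands fit into the report set, and they can be switched on and off smoothly. Since $\nu$ may grow arbitrarily fast near the boundary, the resulting systems can express that a countably branching tree has an infinite branch. Every analytic set has a description of this form.

This account treats $S$ as twice differentiable, which by §5 is not justified. The proof therefore works with the convex negative Bayes risk.

## 3. From Linear Equations to Identification Functions

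Let $Y=\{1,2,3,4\}$. Our properties are perturbations of $P\mapsto(P(\{1\}),P(\{2\}))$. Its identification function and image are
$$V^\circ(t,y):=t-(\mathbf 1_{y=1},\mathbf 1_{y=2}),\qquad D:=\{t: t_1,t_2>0,\ t_1+t_2<1\}.$$
For a scoring function $S$ on $D\times Y$ we define
$$a_S(z):=S\big((z,\tfrac14),4\big)-S\big((z,\tfrac14),1\big),\qquad 0<z<\tfrac34,$$
and write $\nu_S$ for the distributional derivative of $a_S$. This is the analogue of the weight in (1): for $V^*(r,y)=r-\mathbf 1_{y=1}$, the same recipe recovers $\nu$.

Finally, let $I_i:=(4^{-i},2\cdot4^{-i})$ for $i\in\mathbb N=\{1,2,\dots\}$, and let $O:=\bigcup_i I_i$. A measure on an interval is *strictly positive* if it charges every non-empty open subinterval.

**Theorem 3** *Let $\varphi_j\in C_c^\infty(O)$ and open sets $\Theta_j\subset\mathbb R$ be given for $j\in\mathbb N$. Call a measure $\nu$ $\theta$-admissible if*
$$\int\varphi_j\,d\nu=0\qquad\text{for all $j$ with }\theta\in\Theta_j. \tag{3}$$
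*For all $N\in\mathbb N$ and $\delta>0$ there is a regular family with $\operatorname{im}T_\theta=D$ and $\|V_\theta-V^\circ\|_{C^N}\le\delta$ such that the following statements hold for every $\theta$:*

*i) If $S$ is strictly consistent for $T_\theta$, then $a_S$ is strictly increasing and $\nu_S$ is $\theta$-admissible. If $S$ is also bounded below, then $\int_{(0,1/2)}z\,d\nu_S(z)<\infty$.*

*ii) For every locally finite, strictly positive, $\theta$-admissible measure $\nu$ on $(0,1)$ there is a strictly consistent $S$ for $T_\theta$ with $\nu_S=\nu$ on $O$. It can be chosen continuous if $\nu$ has no atoms, and smooth if $\nu$ has a smooth density.*

So in the plane the weight can be subjected to any countable system of smooth, compactly supported linear equations on $O$.

## 4. Non-Existence of a Characterization

We can now state the full version of Theorem 2. It covers every pair $(k,n)$ for which regular properties exist.

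**Theorem 4** *Let $1\le k<n$. If $k=1$ or $k=n-1$, every regular property $T:\mathcal P\to\mathbb R^k$ is elicitable. Otherwise, the following statements are equivalent for $E\subset\mathbb R$:*

*i) $E$ is analytic.*

*ii) There is a regular family such that $T_\theta$ is elicitable if and only if $\theta\in E$.*

*iii) There is a regular family such that $T_\theta$ has a smooth strictly consistent scoring function for $\theta\in E$ and is not elicitable for $\theta\notin E$.*

*In iii), all $V_\theta$ can be chosen within any prescribed $C^N$-distance of the identification function of a linear property.*

Convexity of level sets forbids a certain configuration of three distributions. Other criteria forbid finite cycles, as in the theorem of Rochet (1987), or solutions of a dual linear program. One might also try to forbid certain curves, sequences, or measures. The next corollary excludes all such attempts. In it, identification functions carry the topology of locally uniform convergence of all derivatives.

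**Corollary 5** *Let $2\le k\le n-2$. There is no Polish space $W$ with a Borel set $\mathcal R$ of pairs $(V,w)$ such that, for all regular $T:\mathcal P\to\mathbb R^k$ with $V$ as in Definition 1,*
$$T\text{ is not elicitable}\iff (V,w)\in\mathcal R\text{ for some }w\in W.$$
*In particular, no Borel condition on $V$ is equivalent to elicitability.*

As in Steinwart et al. (2014, Definition 1), our scoring functions may be unbounded below. Such scores are in common use, for instance the Gaussian negative log-likelihood for (mean, variance). On finitely many outcomes, Theorem 4 needs this freedom.

**Proposition 6** *Let $Y$ be finite. For every regular family, the set of $\theta$ for which $T_\theta$ has a non-negative strictly consistent scoring function is an $F_{\sigma\delta}$ set.*

On a countable outcome space we can admit distributions with zero masses, and for finitely supported distributions we can use non-negative losses. Below, scores are required to be integrable on the class considered.

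**Theorem 7** *Let $E\subset\mathbb R$ be analytic, and let $\mathcal Q$ be a class of distributions on $\mathbb N$ containing all finitely supported ones. There are properties $\bar T_\theta:\mathcal Q\to\mathbb R^2$ that are elicitable if and only if $\theta\in E$. They are continuous in total variation, and they have identification functions that satisfy (2) and are smooth in $(\theta,t)$. If $\mathcal Q$ consists of the finitely supported distributions, the scoring functions for $\theta\in E$ can be chosen smooth and non-negative.*

In particular, the first assertion applies to the other class of Steinwart et al. (2014), namely $\mathcal P(\Delta^{\ge0})$, for a finite measure on $\mathbb N$ with full support. We do not settle the case of all distributions on a finite set, or that of real-analytic $V$.

## 5. Examples

We now apply Theorem 3 with $\Theta_j=\mathbb R$ and fixed $\theta$. The first consequence is that elicitability no longer implies the existence of a well-behaved score.

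**Corollary 8** *For $n=4$ there are regular planar properties of each of the following kinds:*

*i) $T$ is elicitable, but no strictly consistent scoring function is continuous.*

*ii) $T$ has a continuous strictly consistent scoring function, but no locally Lipschitz one.*

*iii) $T$ has a smooth strictly consistent scoring function, but none that is bounded below.*

**Proof** Let $\mu$ be the image of $\nu_{|I_1}$ under the increasing affine bijection $I_1\to(0,1)$. Take injective affine maps $g_1,\dots,g_l:(0,1)\to(0,1)$ and consider the requirement that $\sum_i c_i\mu(g_i(B))=0$ for all Borel sets $B\subset(0,1)$. It is equivalent to countably many equations (3). To see this, test against $\sum_i c_i\,f\circ g_i^{-1}$, with each term extended by zero, where $f$ runs through a countable uniformly dense subset of $C_c^\infty((0,1))$. In the first two examples we extend $\nu$ by Lebesgue measure outside $I_1$.

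*i).* Impose $\mu(B/2)=\mu((1+B)/2)=\mu(B)/3$. A finite, strictly positive solution gives mass $3^{-l}$ to each point $i/2^l\in(0,1)$ with $i$ odd. On the other hand, $B=(0,1)$ shows that every finite solution has one third of its mass at $1/2$. Hence $a_S$ always has a jump.

*ii).* Impose $\mu(B/2)=\mu(B)/3$ and $\mu((1+B)/2)=2\mu(B)/3$. The law of a number with independent Bernoulli$(2/3)$ binary digits is a strictly positive solution without atoms. Every solution gives the fraction $(2/3)^l$ of its mass to $(1-2^{-l},1)$. Hence $a_S$ is not Lipschitz on the compact interval $\overline{I_1}$.

*iii).* Choose non-zero $\zeta_i\in C_c^\infty(I_i)$ with $0\le\zeta_i\le1$, and impose $\int\zeta_i\,d\nu=4^{i-1}\int\zeta_1\,d\nu$. There is a solution with a smooth positive density. Every strictly positive solution has $\int_O z\,d\nu\ge\sum_i4^{-i}\nu(I_i)=\infty$. ■

Non-elicitability is often studied by differentiating the expected score, using Osband's principle (Fissler and Ziegel, 2016). Part i) shows that excluding all differentiable scores does not in general exclude elicitability, even for smooth properties.

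Our last example indicates what a planar version of (1) would have to contain. Furstenberg's $\times2,\times3$ conjecture asserts that Lebesgue measure is the only atomless probability measure on $\mathbb R/\mathbb Z$ invariant under both doubling and tripling; see Rudolph (1990).

**Corollary 9** *For $n=4$ there is a regular planar property with a smooth strictly consistent scoring function for which the following statements are equivalent:*

*i) For every continuous strictly consistent $S$, the function $a_S$ is affine on $I_1$.*

*ii) Furstenberg's $\times2,\times3$ conjecture holds.*

**Proof** Impose $\mu(B)=\sum_{i=0}^{l-1}\mu((i+B)/l)$ for $l=2,3$. The atomless solutions are the atomless invariant measures, and they include Lebesgue measure. Part i) of Theorem 3 thus gives ii) $\Rightarrow$ i). Conversely, adding Lebesgue measure to a counterexample gives a strictly positive, atomless, non-uniform solution. Part ii) of Theorem 3 then gives a continuous $S$ violating i). ■

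## References

J. Abernethy and R. Frongillo. A characterization of scoring rules for linear properties. *COLT*, 2012.

T. Fissler and Y. Hoga. Backtesting systemic risk forecasts using multi-objective elicitability. *Journal of Business & Economic Statistics*, 42, 2024.

T. Fissler and J. F. Ziegel. Higher order elicitability and Osband's principle. *Annals of Statistics*, 44, 2016.

M. Foreman, D. J. Rudolph, and B. Weiss. The conjugacy problem in ergodic theory. *Annals of Mathematics*, 173, 2011.

R. Frongillo and I. A. Kash. General truthfulness characterizations via convex analysis. *WINE*, 2014.

R. Frongillo and I. A. Kash. Vector-valued property elicitation. *COLT*, 2015.

R. Frongillo and I. A. Kash. Elicitation complexity of statistical properties. *Biometrika*, 108, 2021.

R. Frongillo, I. A. Kash, and S. Becker. Open problem: Property elicitation and elicitation complexity. *COLT*, 2016.

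J. Jia. An unbounded gap between identification and identifiable elicitation: Central moments. arXiv:2610.24009, 2026.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

N. Lambert. Elicitation and evaluation of statistical forecasts. Preprint, 2012.

N. Lambert, D. Pennock, and Y. Shoham. Eliciting properties of probability distributions. *ACM EC*, 2008.

P. Navas. Characterizing M-estimators using canonical divergences from information geometry. arXiv:2611.18141, 2026.

K. Osband. *Providing Incentives for Better Cost Forecasting*. PhD thesis, University of California, Berkeley, 1985.

J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16, 1987.

D. J. Rudolph. $\times2$ and $\times3$ invariant measures and entropy. *Ergodic Theory and Dynamical Systems*, 10, 1990.

I. Steinwart, C. Pasin, R. C. Williamson, and S. Zhang. Elicitation and identification of properties. *COLT*, 2014.

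## Appendix A. Convex Functions and Upper Bounds

We view $\mathcal P$ as an open convex subset of $\mathbb R^{n-1}$. For convex $G:\mathcal P\to\mathbb R$ let
$$\operatorname{gap}_G(P,P'):=G(P)+G(P')-2G\big(\tfrac{P+P'}2\big).$$
This is non-negative, and it vanishes exactly when $G$ is affine on the segment $[P,P']$. The next lemma is a version of known results of Frongillo and Kash (2014, 2021).

**Lemma 10** *A property $T$ is elicitable if and only if some convex $G:\mathcal P\to\mathbb R$ satisfies*
$$\operatorname{gap}_G(P,P')=0\iff T(P)=T(P'). \tag{4}$$
*If $S$ is strictly consistent, one may take $G(P)=-S(T(P),P)$. A non-negative $S$ exists if and only if $G$ can be chosen with values in $[-1,0]$.*

**Proof** Let $S$ be strictly consistent. Then $G=\max_t(-S(t,\cdot))$ is convex. For $t:=T((P+P')/2)$ we have
$$\operatorname{gap}_G(P,P')=\big(G(P)+S(t,P)\big)+\big(G(P')+S(t,P')\big).$$
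This vanishes exactly when $T(P)=T(P')=t$. A report that is optimal for $P$ and $P'$ is optimal for their midpoint, so (4) follows. The function $G$ is bounded below, and $S\ge0$ gives $G\le0$. In that case we can rescale $G$ into $[-1,0]$.

Conversely, (4) implies that each level set $\{T=t\}$ is convex and that $G$ is affine on it. Pick $P_t$ in its relative interior and an affine $\ell_t\le G$ with $\ell_t(P_t)=G(P_t)$. Then $\ell_t=G$ on the whole level set. If $\ell_t(P)=G(P)$, then $G$ is affine on $[P,P_t]$, so $T(P)=t$. Hence $S(t,y):=-\ell_t(\delta_y)$ is strictly consistent. It is non-negative if $G\le0$. ■

**Lemma 11** *If $(\theta,P)\mapsto T_\theta(P)$ is continuous, then $\{\theta:T_\theta\text{ is elicitable}\}$ is analytic.*

**Proof** The convex functions on $\mathcal P$ form a Polish space under locally uniform convergence. The set of $(\theta,G,P,P')$ at which (4) fails is a Boolean combination of closed sets, hence $F_\sigma$. Its projection along the $\sigma$-compact space $\mathcal P^2$ is again $F_\sigma$. So the pairs $(\theta,G)$ satisfying (4) everywhere form a Borel set. By Lemma 10, its projection is the set in question. ■

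**Proof [Proposition 6]** The set $\mathcal G$ of convex functions $\mathcal P\to[-1,0]$ is compact by the Arzelà–Ascoli theorem. Call $(\theta,G)$ compatible if $\operatorname{gap}_G(P,P')=0$ whenever $T_\theta(P)=T_\theta(P')$. Compatibility is a closed condition. Indeed, if $\theta_i\to\theta$ and $T_\theta(P)=T_\theta(P')$, the rank condition gives $P_i'\to P'$ with $T_{\theta_i}(P)=T_{\theta_i}(P_i')$ for large $i$.

For closed rational balls $B,B'\subset\mathcal P$ and $l\in\mathbb N$, let $E(B,B',l)$ be the set of $\theta$ for which either $T_\theta(B)\cap T_\theta(B')\ne\emptyset$, or some compatible $G\in\mathcal G$ has $\operatorname{gap}_G\ge1/l$ on $B\times B'$. This set is closed.

We claim that the set in the proposition is $\bigcap_{B,B'}\bigcup_lE(B,B',l)$. One inclusion follows from Lemma 10 and the compactness of $B\times B'$. For the other, enumerate the pairs of balls with disjoint images and choose a function $G_i$ for each. Then $\sum_i2^{-i}G_i\in\mathcal G$ satisfies (4). ■

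## Appendix B. The Construction for Theorem 3

We use the coordinates $m:=(P(\{1\}),P(\{2\}))$ and $s:=P(\{3\})$. Then $\mathcal P=\{(m,s):0<s<1,\ m\in(1-s)D\}$.

**Rectangles.** Choose open intervals $L_j\subset(0,\frac14)$ tending to $0$ and $R_j\subset(\frac12,1)$ tending to $1$. Their closures are to lie in $(0,1)$, be pairwise disjoint, and avoid $\overline O$. We take $L_j$ so far left that the open interval $M_j$ between $L_j$ and $R_j$ contains $\operatorname{supp}\varphi_j$.

Next choose $\rho_j\downarrow0$ and small $r_j>0$ such that the intervals $J_j:=(\rho_j-4r_j,\rho_j+4r_j)$ have pairwise disjoint closures in $(0,\frac14)$. We also require that the closures of
$$L_j\times J_j,\qquad M_j\times J_j,\qquad R_j\times J_j \tag{5}$$
lie in $D$. The $r_j$ may be decreased in the next step.

**Tracks.** Consider the arc whose curvature at arc length $\sigma\in(-1,1)$ is $C\exp(-1/(1-\sigma^2))$, where $C$ makes the total curvature $\pi$. It is a symmetric U-turn that joins two parallel lines smoothly. Its curvature takes each positive value at most twice.

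Take the horizontal segments at heights $\rho_j\pm r_j$ that run from the midpoint of $L_j$ to that of $R_j$. Join them by two scaled copies of this arc. The resulting smooth curve bounds a compact convex set $K_j$. Let $d_j:=\operatorname{dist}(\cdot,K_j)$, which is smooth outside $K_j$. Fix $\omega_j\in C_c^\infty((0,3r_j))$ equal to $1$ near $[r_j,2r_j]$, and set
$$\chi_j(t):=\tfrac12\,\omega_j(d_j(t))\big((d_j(t)+r_j)^2-(t_2-\rho_j)^2\big).$$
Above and below the straight part of $K_j$ we have $d_j+r_j=|t_2-\rho_j|$, so $\chi_j$ vanishes there. Thus, for small $r_j$, the function $\chi_j$ is smooth with compact support in $(L_j\cup R_j)\times J_j$.

**Amplitudes.** We choose three further sequences of functions:

- non-negative $\beta_j\in C_c^\infty((0,1))$ with $\beta_j=1$ on $J_j$, $\beta_j=0$ on $J_i$ for $i\ne j$, and some $\beta_j$ positive at each point of $(0,\frac14]$;
- non-zero $b_j\in C_c^\infty((\rho_j+2r_j,\rho_j+3r_j))$;
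- smooth $h_j:\mathbb R\to\mathbb R$, bounded together with each derivative, with $\{h_j\ne0\}=\Theta_j$.

For numbers $\lambda_j>0$ we put
$$\lambda:=\sum_j\lambda_j\beta_j,\qquad \Lambda(\rho):=\int_0^\rho\lambda,\qquad \eta(t):=\sum_jh_j(\theta)\varphi_j(t_1)b_j(t_2).$$
Choose $\lambda_j$ and rescale $b_j$ so that $\lambda_j\beta_j$, $\lambda_j\chi_j$, and $h_j\varphi_jb_j$ have $C^{N+j}$-norm at most $\delta'2^{-j}$. Then all series here and below converge uniformly with all derivatives. Note that $\lambda>0$ on $(0,\frac14]$ and $\lambda=\lambda_j$ on $J_j$.

**The property.** With the standard basis $e_1,e_2$, and suppressing $\theta$, define
$$v(t):=\Lambda(t_2)e_2+\sum_j\lambda_j\nabla\chi_j(t)+\lambda(t_2)\eta(t)e_1,$$
$$V_\theta(t,y):=V^\circ(t,y)+\eta(t)e_1+\mathbf 1_{y=3}\,v(t).$$
For small $\delta'$, the difference $V_\theta-V^\circ$ has $C^N$-norm at most $\delta$ and Lipschitz constant at most $\frac12$. This gives (2). Moreover,
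$$V_\theta(t,P)=F_s(t)-m,\qquad\text{where}\quad F_s(t):=t+\eta(t)e_1+s\,v(t).$$
For $s\in[0,1]$ the map $F_s$ is a diffeomorphism of the plane, and $T_\theta(m,s)=F_s^{-1}(m)$. Hence the family is regular.

Let $\Pi_s(t):=(t_1,t_2+s\Lambda(t_2))$. The homeomorphism $\Pi_s^{-1}\circ F_s$ is the identity outside the disjoint open rectangles (5), and within each of them it is the identity outside a compact set. It therefore maps each rectangle onto itself. In particular, $F_s$ maps $\Omega:=(0,1)\times(0,\infty)$ onto itself.

If $t\notin D$, then $F_s(t)=\Pi_s(t)\notin D$. If $t\in D$, then $F_0(t)\in D$, so $(F_s(t),s)\in\mathcal P$ for all small $s>0$, uniformly for $t$ in compact subsets of $D$. Thus $\operatorname{im}T_\theta=D$.

## Appendix C. Every Scoring Function Solves the Equations

**Proof [Theorem 3, part i)]** Let $S$ be strictly consistent and $G(P):=-S(T_\theta(P),P)$. Extend $-S(t,\cdot)$ to an affine function of $(m,s)\in\mathbb R^3$, and let $\xi(t)$ be its gradient in $m$. Then $\xi_1(z,\frac14)=a_S(z)$. Since $F_s(t)$ is affine in $s$, we can define $\Phi,\Psi:D\to\mathbb R$ by
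$$-S\big(t,(F_s(t),s)\big)=\Phi(t)+s\Psi(t).$$
The left side equals $G(F_s(t),s)$ whenever $(F_s(t),s)\in\mathcal P$.

*Step 1: differentiation along curves.* Let $t(\sigma)$ be a smooth curve in $D$, defined on a compact interval. For small $s>0$ the curve $x(\sigma):=(F_s(t(\sigma)),s)$ lies in $\mathcal P$. Since $G$ is locally Lipschitz, $G\circ x$ is Lipschitz and $\xi\circ t$ is bounded.

For each $\sigma_0$, the function $\sigma\mapsto G(x(\sigma))+S(t(\sigma_0),x(\sigma))$ has a minimum at $\sigma_0$. Hence $(G\circ x)'=\langle\xi\circ t,(F_s\circ t)'\rangle$ at every interior point of differentiability. Using two values of $s$, we find that $\Phi\circ t$ and $\Psi\circ t$ are Lipschitz and that, almost everywhere,
$$(\Phi\circ t)'=\langle\xi\circ t,(F_0\circ t)'\rangle,\qquad(\Psi\circ t)'=\langle\xi\circ t,(v\circ t)'\rangle. \tag{6}$$

*Step 2: the line $t_2=\frac14$.* On this line $v$ is constant, hence so is $\Psi$. Let $f(z):=\Phi(z,\frac14)$. Up to a constant, $f(z)$ equals $G(\Pi_s(z,\frac14),s)$ whenever this is defined. These distributions form a segment on which $T_\theta$ is injective. By Lemma 10, $f$ is strictly convex on $(0,\frac34)$.

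Since $a_S(z)$ is a subgradient of $f$ at $z$, the function $a_S$ is strictly increasing and $\nu_S=f''$. If $S$ is bounded below, then $G$ is bounded above. Taking $s=\frac18$ shows that $f$ is bounded above on $(0,\frac12]$. Hence $\int_{(z,1/2)}(z'-z)\,d\nu_S(z')$ stays bounded as $z\downarrow0$, which gives the integrability claim.

*Step 3: the same $f$ appears in every band.* Fix $z,z'$ in one interval $I_i$. For $0<\rho\le\frac14$ write $[\Phi](\rho):=\Phi(z',\rho)-\Phi(z,\rho)$, and define $[\Psi]$ likewise.

On $I_i\times(0,\frac14]$ all $\chi_j$ vanish, and $\lambda$ is locally constant near the support of $\eta$. So $\partial_2v=\lambda\,\partial_2F_0$ there. Applying (6) along vertical lines gives $[\Psi]'=\lambda[\Phi]'$ almost everywhere. Applying it along horizontal lines gives $[\Psi](\rho)=0$ for $\rho\notin\bigcup_j\operatorname{supp}b_j$.

It follows that $[\Phi]-[\Psi]/\lambda$ is locally constant on each $J_j$, and also outside $\bigcup_j\operatorname{supp}b_j$. These relatively open sets cover $(0,\frac14]$. Therefore
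$$[\Phi](\rho)-[\Psi](\rho)/\lambda(\rho)=f(z')-f(z),\qquad0<\rho\le\tfrac14. \tag{7}$$

*Step 4: one lap around a track.* Fix $j$ and write $r:=r_j$. Parametrize $\partial K_j$ clockwise by arc length as $\gamma(\sigma)$. Let $\tau$ be the unit tangent, $\mathbf n$ the outer unit normal, and $\kappa$ the curvature, so that $\mathbf n'=\kappa\tau$. For $d\in[r,2r]$ put $t(\sigma,d):=\gamma(\sigma)+d\,\mathbf n(\sigma)$. At these points, the definition of $\chi_j$ gives
$$v=\lambda_j\big((r+d)\,\mathbf n+\eta\,e_1\big)+\Lambda(\rho_j)e_2.$$
Consequently $F_0-v/\lambda_j=\gamma-r\,\mathbf n+\text{const}$, which does not depend on $d$.

By (6), the function $U(\sigma):=(\Phi-\Psi/\lambda_j)(t(\sigma,d))$ does not depend on $d$ either. Moreover, for each $d$,
$$U'(\sigma)=(1-r\kappa(\sigma))\,\langle\xi(t(\sigma,d)),\tau(\sigma)\rangle\quad\text{for almost all }\sigma.$$
The factor $1-r\kappa$ has finitely many zeros. So there is one bounded function $q$ such that, for each $d$, we have $\langle\xi(t(\cdot,d)),\tau\rangle=q$ almost everywhere.

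On the upper straight segment we have $\kappa=0$ and $\tau=e_1$. By (7), $q=f'(t_1)$ almost everywhere on the part of that segment with $t_1\in O$. We now integrate the second identity of (6) around the closed curve $t(\cdot,d)$ and divide by $\lambda_j$:
$$0=(r+d)\oint q\,\kappa\,d\sigma+h_j(\theta)\,b_j(\rho_j+r+d)\int f'(z)\varphi_j'(z)\,dz.$$
For $d=r$ the second term vanishes, so $\oint q\kappa\,d\sigma=0$. If $\theta\in\Theta_j$, choose $d$ with $b_j(\rho_j+r+d)\ne0$. This gives $\int\varphi_j\,d\nu_S=-\int f'\varphi_j'\,dz=0$. ■

## Appendix D. Every Solution Yields a Scoring Function

**Proof [Theorem 3, part ii)]** Let $C_j:=\sup_{\mathbb R\times J_j}|\partial_2^2\eta|$, and choose $c_j>C_j\,\nu(\operatorname{supp}\varphi_j)$.

We first change $\nu$ away from $O$ so that it has the constant density $c_j$ on $L_j\cup R_j$. To do so, replace it by $(1-\sum_j\psi_j)\nu+\sum_jc_j\psi_j\,dz$. Here the smooth cutoffs $0\le\psi_j\le1$ equal $1$ on $L_j\cup R_j$, and their supports are compact, disjoint, locally finite in $(0,1)$, and avoid $\overline O$. This preserves all assumptions on $\nu$, including the absence of atoms or the smoothness of the density.

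*Step 1: the scoring function.* Let $f$ be convex on $(0,1)$ with $f''=\nu$, and let $a$ be its right derivative. Let $g$ be smooth on $(0,\infty)$ with $g'>0$ and $g'=c_j$ on $J_j$. Define $B_s$ on $(0,\infty)$ by
$$B_s(\rho+s\Lambda(\rho)):=\int_1^\rho g(u)\,(1+s\lambda(u))\,du.$$
Then $B_s'(\rho+s\Lambda(\rho))=g(\rho)$, so $B_s$ is strictly convex. For $t\in\Omega$ set
$$\Gamma(t):=\int_{(0,t_1]}\eta(z,t_2)\,d\nu(z),\qquad\xi(t):=\big(a(t_1),\ g(t_2)-\partial_2\Gamma(t)\big).$$
By admissibility, $\Gamma$ vanishes outside the compact rectangles $Z_j:=\operatorname{conv}(\operatorname{supp}\varphi_j)\times\operatorname{conv}(\operatorname{supp}b_j)$. This is the only use of (3). Finally, let
$$\begin{aligned}\Phi_s(t):={}&f(t_1)+B_s(t_2+s\Lambda(t_2))+(1+s\lambda(t_2))\big(a(t_1)\eta(t)-\Gamma(t)\big)\\&+s\sum_j\lambda_j\big(\langle\xi(t),\nabla\chi_j(t)\rangle-c_j\chi_j(t)\big),\end{aligned}$$
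$$S(t,P):=\langle\xi(t),F_s(t)-m\rangle-\Phi_s(t). \tag{8}$$
The right side of (8) is affine in $(m,s)$, so it defines a scoring function. It has $a_S=a$. It is continuous if $\nu$ has no atoms, and smooth if $\nu$ has a smooth density.

*Step 2: reduction to convexity.* Fix $s\in(0,1)$ and let $G_s:=\Phi_s\circ F_s^{-1}$ on $\Omega$. We claim that $G_s$ is strictly convex and that $\xi(t)$ is a subgradient of $G_s$ at $F_s(t)$. The claim gives strict consistency, because for $t\ne T_\theta(P)$,
$$S(t,P)-S(T_\theta(P),P)=G_s(m)-G_s(F_s(t))-\langle\xi(t),m-F_s(t)\rangle>0.$$
Since $\Omega$ is convex, it suffices to verify the claim locally. We distinguish three cases, whose open sets cover $\Omega$.

*Step 3: outside all $Z_j$ and $\operatorname{supp}\chi_j$.* Here $F_s=\Pi_s$, $G_s(m)=f(m_1)+B_s(m_2)$, and $\xi(t)=(a(t_1),g(t_2))$. The claim follows because $\nu$ is strictly positive.

*Step 4: on $L_j\times J_j$ and $R_j\times J_j$.* Here $\eta=\Gamma=0$ and $\xi(t)=c_jt+\text{const}$. Differentiating $\Phi_s$ gives $\nabla\Phi_s=(DF_s)^\top\xi$, that is, $\nabla G_s\circ F_s=\xi$. The Hessian of $G_s$ is therefore $c_j(DF_s)^{-1}$. It is positive definite, because here $DF_s$ is symmetric and within $\frac12$ of the identity.

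*Step 5: on $M_j\times J_j$.* Put $w:=1+s\lambda_j$ and $l:=\inf M_j$. For $m=F_s(t)$, the coordinate $t_2$ is an affine function $\rho(m_2)$ with slope $1/w$. For $z\in M_j$ define
$$u_z(m):=m_1-z-w\,\eta(z,\rho(m_2)).$$
The map $z\mapsto z+w\eta(z,t_2)$ is strictly increasing, so $u_z(F_s(t))$ has the sign of $t_1-z$. Hence
$$\int_{M_j}(u_z(m))^+d\nu(z)=\int_{(l,t_1]}(t_1-z)\,d\nu(z)+w\,\eta(t)\big(a(t_1)-a(l)\big)-w\,\Gamma(t).$$
Comparing with the definition of $\Phi_s$ gives
$$G_s(m)=f(l)+a(l)(m_1-l)+\int_{M_j}(u_z(m))^+d\nu(z)+B_s(m_2). \tag{9}$$

If $z\notin\operatorname{supp}\varphi_j$, then $u_z$ is affine and $u_z^+$ is convex. If $z\in\operatorname{supp}\varphi_j$, let $q(m):=C_jm_2^2/(2w)$. Then $u_z^++q=\max\{u_z+q,\,q\}$ is a maximum of smooth convex functions. Adding $q$ for these $z$ leaves the remainder $B_s-\nu(\operatorname{supp}\varphi_j)\,q$ in (9). Its second derivative in $m_2$ is
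$$\big(c_j-C_j\,\nu(\operatorname{supp}\varphi_j)\big)/w>0.$$
So $G_s$ is convex on the rectangle $F_s(M_j\times J_j)$, and strictly convex on its non-horizontal segments. On horizontal segments it is strictly convex because $\nu$ is strictly positive.

To obtain a subgradient, take the gradient of an active term in each maximum, choosing the term containing $u_z$ when $z\le t_1$. This yields
$$a(l)e_1+\int_{(l,t_1]}\big(1,-\partial_2\eta(z,t_2)\big)\,d\nu(z)+g(t_2)e_2=\xi(t),$$
which completes the proof of the claim. ■

## Appendix E. Proofs for Section 4

**Proof [Theorem 4]** If $k=1$, then $\int_0^tV(r,y)\,dr$ is strictly consistent. If $k=n-1$, then $T$ is locally injective and has convex level sets, so it is injective. Lemma 10 then applies with any strictly convex $G$.

In the remaining cases, iii) $\Rightarrow$ ii) is trivial and ii) $\Rightarrow$ i) is Lemma 11. We prove i) $\Rightarrow$ iii).

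*Step 1: a linear system for $E$.* By Souslin's representation (Kechris, 1995, Theorem 25.7), there are closed sets $C_\sigma\subset\mathbb R$, indexed by finite sequences $\sigma$ of positive integers, such that
$$E=\bigcup_{\alpha\in\mathbb N^{\mathbb N}}\ \bigcap_{l\ge0}C_{\alpha|l}.$$
Consider real unknowns $x_\sigma,y_\sigma$ and, for all $\sigma$ and all $l\in\mathbb N$, the inequalities
$$\begin{aligned}&x_\emptyset>0,\\&x_\sigma<x_{\sigma1}+\dots+x_{\sigma l}+y_\sigma/l,\\&x_\sigma<y_\sigma/l\qquad\text{if }\theta\notin C_\sigma.\end{aligned} \tag{10}$$
Suppose (10) has a solution. If $x_\sigma>0$, then letting $l\to\infty$ shows that $\theta\in C_\sigma$ and that $x_{\sigma i}>0$ for some $i$. Starting from $\emptyset$, we obtain a sequence $\alpha$ witnessing $\theta\in E$.

Conversely, let $\alpha$ witness $\theta\in E$. Put $(x_\sigma,y_\sigma):=(1,\alpha_{|\sigma|+1})$ for initial segments $\sigma$ of $\alpha$, and $(x_\sigma,y_\sigma):=(0,1)$ otherwise. This solves (10). So (10) is solvable exactly when $\theta\in E$.

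*Step 2: the case $k=2$, $n=4$.* Write each real unknown as a difference of two positive unknowns, and give each inequality its own positive slack variable. Then (10) becomes a countable system of homogeneous linear equations in unknowns $w_1,w_2,\dots>0$. Each equation has finitely many terms and is imposed on an open set $\Theta_j$ of parameters.

Fix non-zero, non-negative $\zeta_i\in C_c^\infty(I_i)$ and substitute $w_i=\int\zeta_i\,d\nu$. The equations now have the form (3). Take the family from Theorem 3.

If $T_\theta$ has a strictly consistent $S$, then $\nu_S$ gives a positive solution, so $\theta\in E$. If $\theta\in E$, choose a positive solution $(w_i)$. It is realized by a smooth positive density on $(0,1)$ that is constant on each $I_i$. Hence $T_\theta$ has a smooth strictly consistent scoring function.

*Step 3: general $2\le k\le n-2$.* Split outcome $2$ into $n-3$ outcomes $o_0,\dots,o_{n-4}$, which the first two coordinates of $V_\theta$ treat alike. For $1\le i\le k-2$ add the coordinate
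$$t_{2+i}-\mathbf 1_{y=o_i}+\mathbf 1_{y=o_0}.$$
The new family is regular, since the added differences of probabilities can be varied without changing the merged distribution.

Adding the squares of the new coordinates to a strictly consistent score for $T_\theta$ gives one for the new property. Conversely, restrict a strictly consistent score for the new property to reports $(t_1,t_2,0,\dots,0)$ and to distributions with equal masses on the $o_i$. These distributions form an affine copy of the original $\mathcal P$, so we obtain a strictly consistent score for $T_\theta$. The closeness to a linear property follows from Theorem 3. ■

**Proof [Corollary 5]** Apply Theorem 4 to an analytic set $E$ that is not Borel. The map $\theta\mapsto V_\theta$ is continuous. A set $\mathcal R$ as described would thus exhibit $\mathbb R\setminus E$ as the projection of a Borel set. This is impossible, because $\mathbb R\setminus E$ is not analytic. For the last assertion, let $W$ be a single point. ■

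**Proof [Theorem 7]** Take the planar family on four outcomes from Theorem 4, iii). Let $P_1,P_2,\dots$ enumerate the elements of $\mathcal P$ with rational masses. For $Q\in\mathcal Q$ put $\pi(Q):=\sum_iQ(\{i\})P_i\in\mathcal P$ and $\bar T_\theta:=T_\theta\circ\pi$. The finitely supported distributions are mapped onto $\mathcal P$. The property $\bar T_\theta$ is continuous and is identified by $(t,i)\mapsto V_\theta(t,P_i)$.

If $S$ is strictly consistent for $T_\theta$, then $(t,i)\mapsto S(t,P_i)$ is bounded in $i$ and strictly consistent for $\bar T_\theta$. On finitely supported distributions we may subtract $S(T_\theta(P_i),P_i)$, which makes it non-negative.

Conversely, let $\bar S$ be strictly consistent for $\bar T_\theta$. We show that score differences factor through $\pi$, as they do for linear properties (Abernethy and Frongillo, 2012). Let $Q,Q'$ be finitely supported with $\pi(Q)=\pi(Q')$, and let $t,t'\in D$. Since $\mathcal P$ is open, there are $\varepsilon\in(0,1)$ and finitely supported $R,R'$ such that $(1-\varepsilon)R+\varepsilon Q$ and $(1-\varepsilon)R'+\varepsilon Q$ have property values $t$ and $t'$.

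For $l\in\mathbb N$ and $0\le i\le l$ put
$$R_i:=R+\tfrac il(R'-R),\qquad t^{(i)}:=\bar T_\theta\big((1-\varepsilon)R_i+\varepsilon Q\big).$$
Replacing $Q$ by $Q'$ does not change $t^{(i)}$. So the linear functional $\Delta_i:=\bar S(t^{(i+1)},\cdot)-\bar S(t^{(i)},\cdot)$ is non-negative at $(1-\varepsilon)R_i+\varepsilon Q$ and non-positive at $(1-\varepsilon)R_{i+1}+\varepsilon Q'$. Subtracting and summing over $i<l$ gives, for $\Delta:=\bar S(t',\cdot)-\bar S(t,\cdot)$,
$$\varepsilon\,\Delta(Q-Q')\ge\frac{1-\varepsilon}{l}\,\Delta(R'-R).$$
Letting $l\to\infty$ and then exchanging $Q$ and $Q'$ yields $\Delta(Q)=\Delta(Q')$.

Thus, for fixed $t_0\in D$, the difference $\bar S(t,Q)-\bar S(t_0,Q)$ is an affine function of $\pi(Q)$ on the finitely supported distributions. These affine functions form a strictly consistent scoring function for $T_\theta$. Hence $\theta\in E$. ■
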